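# LOGARITHMIC LAST-ITERATE RATES OF CONSTANT-STEP EXTRAGRADIENT METHODS FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a monotone $k$-Lipschitz mapping on a closed convex subset of a real Hilbert space, and let $S$ be a nonexpansive self-mapping with a fixed point that solves the variational inequality for $A$. The extragradient method for $A$ and Mann's method for $S$ each reduce their residual at the rate $n^{-1/2}$. We show that their standard combination, due to Nadezhkina and Takahashi, has no polynomial rate. With a constant step $\lambda\in(0,1/k)$ and constant relaxation, the dimension-free worst-case residual of its $n$th iterate has exact order
$$(\log n)^{-\log_2(1/(\lambda k))}.$$
For the parallel and cyclic extragradient algorithms for finitely many strict pseudo-contractions, with constant parameters, we prove the same upper bound, and a lower bound with $\lambda k$ replaced by $(1-\alpha)\lambda k$, where $\alpha$ is the Mann parameter. A logarithmic lower bound, with a possibly larger exponent, persists for unconstrained inverse-strongly monotone problems and for any fixed positive number of extragradient corrections.

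*Mathematics Subject Classification*: 47H09, 47J20, 47J25, 65K15.

*Key words and phrases*: Variational inequality, Strict pseudo-contraction, Extragradient method, Last iterate, Asymptotic regularity, Worst-case rate.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, the variational inequality $\mathrm{VI}(A,C)$ asks for $u\in C$ with
$$\langle Au,v-u\rangle\ge0,\quad\forall v\in C.$$
We write $\Omega$ for its solution set. For $\lambda>0$, the residual $\|x-P_C(x-\lambda Ax)\|$ vanishes exactly on $\Omega$.

**Definition 1.1.** The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *$1/k$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge k^{-1}\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
The second property implies that $A$ is monotone and $k$-Lipschitz.

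**Definition 1.2.** [3]. Let $0\le\kappa<1$. A *$\kappa$-strict pseudo-contraction* is a mapping $S:C\to C$ with
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
For $\kappa=0$ it is *nonexpansive*. Its fixed point set is denoted by $F(S)$.

Let $A$ be monotone and $k$-Lipschitz, let $S_1,\dots,S_N$ be $\kappa$-strict pseudo-contractions, and suppose that
$$\mathcal F=\bigcap_{i=1}^NF(S_i)\cap\Omega\neq\emptyset .$$
A standard way to approximate a point of $\mathcal F$ is to alternate Korpelevich's extragradient step [11] with a Mann step. We study the scheme
$$\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
t_n=P_C(x_n-\lambda Ay_n),\\
z_n=\alpha t_n+(1-\alpha)\sum_{i=1}^Nw_i^{(n)}S_it_n,\\
x_{n+1}=(1-\beta)x_n+\beta z_n,
\end{cases}\tag{1.1}$$
where $x_0\in C$ and the parameters are constants satisfying
$$0<\lambda<1/k,\qquad\kappa\le\alpha<1,\qquad0<\beta\le1,\qquad(\alpha,\beta)\ne(\kappa,1).\tag{1.2}$$
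The weights are nonnegative and have sum $1$. They are *parallel* if $w_i^{(n)}=w_i>0$ for all $i,n$. They are *cyclic* if $w_i^{(n)}=1$ whenever $i\equiv n+1\pmod N$.

The case $N=1$, $\alpha=\kappa=0$ is the method of Nadezhkina and Takahashi [14]:
$$x_{n+1}=(1-\beta)x_n+\beta SP_C(x_n-\lambda Ay_n),\qquad0<\beta<1.\tag{1.3}$$
It removed the inverse-strong monotonicity required by Takahashi and Toyoda [17]. The case $\beta=1$ gives the parallel-extragradient and cyclic-extragradient algorithms of Ceng, Petruşel, Lee and Wong [5], which build on work of Acedo and Xu [1]. For constant parameters, the convergence theorems of these papers read as follows.

**Theorem 1.1.** [14, Theorem 3.1], [5, Theorems 3.1 and 4.1]. *Under the assumptions above, the iterates of (1.3), and those of (1.1) with $\beta=1$ and parallel or cyclic weights, converge weakly to a point of $\mathcal F$.*

This theorem does not say how nearly $x_n$ solves the problem. For each of the two ingredients that question has been answered. Mann's iteration for a nonexpansive mapping satisfies $\|x_n-Sx_n\|=O(n^{-1/2})$, even in normed spaces [2,7]. For the extragradient method, Golowich, Pattathil, Daskalakis and Ozdaglar [9] treated $C=H$ under additional smoothness, and Gorbunov, Loizou and Gidel [10] removed that assumption. Cai, Oikonomou and Zheng then settled the constrained case.

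**Theorem 1.2.** [4]. *Let $A$ be monotone and $k$-Lipschitz, $\Omega\neq\emptyset$ and $0<\lambda<1/k$. The extragradient iteration $x_{n+1}=t_n$ satisfies $\|x_n-y_n\|\le M\operatorname{dist}(x_0,\Omega)\,n^{-1/2}$, where $M$ depends only on $\lambda k$.*

Combining several nonexpansive steps usually preserves some polynomial rate. For example, Reich and Zalas [15, Theorem 3.2] obtain $o(n^{-1/4})$ for the distances to the individual sets in the method of cyclic projections. The extragradient step, however, need not be nonexpansive [10], and we know of no published last-iterate rate for (1.1) under the assumptions above.

To measure the quality of $x_n$, put
$$r_n=\max\Big\{\|x_n-y_n\|,\ \|x_n-x_{n+1}\|,\ \max_{1\le i\le N}\|x_n-S_ix_n\|\Big\}.$$
Fix $k,\kappa,N$, the parameters and the weights. Let $\mathcal R_n$ be the supremum of $r_n$ over all $H,C,A,S_1,\dots,S_N$ as above and all $x_0\in C$ with $\operatorname{dist}(x_0,\mathcal F)\le1$. Our main result is the following.

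**Theorem 1.3.** *Assume (1.2), let the weights be parallel or cyclic, and put*
$$\gamma=\log_2\frac1{\lambda k},\qquad\gamma_\alpha=\log_2\frac1{(1-\alpha)\lambda k}.$$
*There are constants $c,M>0$ such that*
$$c\,(\log n)^{-\gamma_\alpha}\le\mathcal R_n\le M(\log n)^{-\gamma},\quad\forall n\ge2.$$
*In particular, for the method (1.3), $\mathcal R_n$ has exact order $(\log n)^{-\gamma}$.*

For instance, with $\lambda=1/(2k)$ the worst-case residual of (1.3) has order $1/\log n$. The index after which all iterates are guaranteed to have residual at most $\varepsilon$ is then $\exp(\Theta(1/\varepsilon))$, compared with $O(\varepsilon^{-2})$ for either ingredient alone.

The lower bound holds separately for $\|x_n-y_n\|$ and for $\|x_n-x_{n+1}\|$, and one fixed problem in $\ell^2$ already violates every polynomial rate. With a possibly larger exponent, the same happens for $C=H$ and inverse-strongly monotone $A$, where omitting the extragradient correction would give a polynomial rate.

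The theorem concerns the current iterate: the best of the first $n$ iterates has residual $O(n^{-1/2})$. Our examples are infinite-dimensional. For $\alpha>0$ the two exponents differ by $\log_2(1/(1-\alpha))$, and we do not determine the exact one.

Both bounds reflect one mechanism. Roughly, a fraction $(\lambda k)^2$ of the squared residuals in a time window of length $h^2$ can be concentrated in a window of length $h$, and no larger fraction can. This can be repeated about $\log_2\log n$ times. Sections 3 and 4 prove the upper bound, and Section 5 proves the lower bound.

Some ingredients have precedents. Lemma 2.3 uses the view of the extragradient step as an inexact proximal step, as in Monteiro and Svaiter [13]. Comparing an iterate with nearby iterates is familiar from Shamir and Zhang [16]. Prescribing an orbit and then extending the mapping goes back at least to Genel and Lindenstrauss [8].

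**Notation:**

1. $\theta=\lambda k\in(0,1)$, so that $\theta=2^{-\gamma}$.
2. For a sequence $\{v_i\}$ in a Hilbert space and a finite nonempty set $\Lambda$ of indices, $\bar v$ is the mean over $\Lambda$, and
$$\operatorname{Var}_\Lambda v=\frac1{|\Lambda|}\sum_{i\in\Lambda}\|v_i-\bar v\|^2=\frac1{2|\Lambda|^2}\sum_{i,j\in\Lambda}\|v_i-v_j\|^2 .$$

## 2. Preliminaries

The first two lemmas are standard.

**Lemma 2.1.** (see [1]).

*(i) $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $x\in H$, $y\in C$.*

*(ii) $\|(1-c)x+cy\|^2=(1-c)\|x\|^2+c\|y\|^2-c(1-c)\|x-y\|^2$ for every real $c$.*

*(iii) A $\kappa$-strict pseudo-contraction $S$ is $\frac{1+\kappa}{1-\kappa}$-Lipschitz and satisfies*
$$2\langle(I-S)x-(I-S)y,x-y\rangle\ge(1-\kappa)\|(I-S)x-(I-S)y\|^2 .$$

**Lemma 2.2.** (Kirszbraun–Valentine [19]). *Every nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping of $H$ into itself.*

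Next we compare extragradient steps taken from two arbitrary points.

**Lemma 2.3.** *Let $A$ be monotone and $k$-Lipschitz. For $x\in C$ put*
$$y=P_C(x-\lambda Ax),\quad t=P_C(x-\lambda Ay),\quad p=x-y,\quad q=t-y,$$
*and define $y',t',p',q'$ likewise from $x'\in C$. Then $\|q\|\le\theta\|p\|$ and*
$$\|t-t'\|^2+\|p-p'\|^2\le\|x-x'\|^2+\theta^2(\|p\|^2+\|p'\|^2)-2\langle q,q'\rangle.\tag{2.1}$$

*Proof.* The first assertion follows from the nonexpansiveness of $P_C$. Put $v=x-\lambda Ay-t$. By Lemma 2.1 (i),
$$\begin{aligned}\langle v,q\rangle&=\langle x-\lambda Ax-y,t-y\rangle+\lambda\langle Ax-Ay,q\rangle-\|q\|^2\\&\le\theta\|p\|\|q\|-\|q\|^2\le\tfrac12(\theta^2\|p\|^2-\|q\|^2).\end{aligned}$$
Also $\langle v,y'-y\rangle=\langle v,y'-t\rangle+\langle v,q\rangle\le\langle v,q\rangle$. The same estimates hold with the two points interchanged. Since $p-q=\lambda Ay+v$ and $A$ is monotone,
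$$-2\langle(p-q)-(p'-q'),y-y'\rangle\le\theta^2(\|p\|^2+\|p'\|^2)-\|q\|^2-\|q'\|^2 .$$
Expanding $t=y+q$ and $x=y+p$ shows that the left side equals
$$\|t-t'\|^2-\|x-x'\|^2+\|p-p'\|^2-\|q-q'\|^2 .$$
This gives (2.1). ∎

The following lemma is the source of the exponent $\gamma$.

**Lemma 2.4.** *Let $\{v_m\}_{m\ge0}$ and $\{e_m\}_{m\ge0}$ be sequences in Hilbert spaces with $\|v_{m+1}-v_m\|\le K\|e_m\|$. Suppose that for every finite interval $\Lambda$ of indices,*
$$\operatorname{Var}_{\Lambda+1}v+\operatorname{Var}_\Lambda e\le\operatorname{Var}_\Lambda v+\frac{\theta^2}{|\Lambda|}\sum_{i\in\Lambda}\|e_i\|^2.\tag{2.2}$$
*Then there is $M$, depending only on $K$ and $\theta$, such that*
$$\|e_n\|^2\le M(\log(n+2))^{-2\gamma}\sum_{m\ge n/2}\|e_m\|^2,\quad\forall n\ge0.$$

*Proof.* Fix $n$, and let $W(h)=\sum_{|i-n|<h}\|e_i\|^2$ for integers $1\le h\le n$.

**Step 1.** If $R\ge2$ is an integer and $R^6h^2\le n$, then
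$$W(h)\le\Big(\theta^2+\frac{K^2+4}R\Big)W(R^6h^2).\tag{2.3}$$

To prove this, put $W'=W(R^6h^2)$, $l=R^2h$ and $\Lambda_m=\{m,\dots,m+l-1\}$. For $n-Rl^2\le m\le n$, the window $\Lambda_m$ lies in the range of summation of $W'$.

The $Rl$ windows starting at $n-l,n-2l,\dots,n-Rl^2$ are disjoint. So one of them, say $\Lambda_{m_0}$, satisfies $\sum_{i\in\Lambda_{m_0}}\|e_i\|^2\le W'/(Rl)$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_{\Lambda_{m_0}}v\le\Big(K\sum_{i\in\Lambda_{m_0}}\|e_i\|\Big)^2\le K^2W'/R .$$
Each index belongs to at most $l$ windows. Summing (2.2) therefore gives
$$\sum_{m=m_0}^n\operatorname{Var}_{\Lambda_m}e\le(\theta^2+K^2/R)W'.\tag{2.4}$$

At least $l-2h$ windows in this sum contain $\{i:|i-n|<h\}$. The mean $\bar e$ over such a window satisfies $\|\bar e\|\le\sqrt{W'/l}$. Hence
$$l\operatorname{Var}_{\Lambda_m}e\ge\sum_{|i-n|<h}\|e_i-\bar e\|^2\ge W(h)-2\sqrt{W'/l}\,\sqrt{2hW'}\ge W(h)-3W'/R .$$
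Thus the left side of (2.4) is at least
$$(1-2/R^2)(W(h)-3W'/R)\ge W(h)-4W'/R,$$
and (2.3) follows.

**Step 2.** Let $h_0=1$ and $h_j=2^{6j}h_{j-1}^2$. Then
$$2^{-j}\log_2h_j=\sum_{i=1}^j6i\,2^{-i}\le12 .$$
For $n\ge2^{13}$, let $J\ge0$ be the largest integer with $12\cdot2^J\le\log_2(n/2)$. Then $h_J\le n/2$. Applying (2.3) with $h=h_{j-1}$ and $R=2^j$ for $j=1,\dots,J$, we get
$$\|e_n\|^2=W(1)\le\theta^{2J}\prod_{j=1}^\infty\Big(1+\frac{K^2+4}{\theta^22^j}\Big)\sum_{m\ge n/2}\|e_m\|^2 .$$
The product is finite, $\theta^{2J}=(2^J)^{-2\gamma}$, and $2^J>\log_2(n/2)/24$. This proves the lemma for $n\ge2^{13}$. Smaller $n$ are covered by enlarging $M$. ∎

## 3. Parallel-extragradient Algorithm

For the iterates of (1.1), write
$$p_n=x_n-y_n,\quad q_n=t_n-y_n,\quad d_{i,n}=t_n-S_it_n,\quad d_n=\sum_iw_i^{(n)}d_{i,n}.$$
We collect the residuals of one iteration in the following vector of $H^{N+3}$:
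$$e_n=\sqrt\beta\,\Big(p_n,\ \sqrt{1-\beta}\,(x_n-z_n),\ \sqrt{(1-\alpha)(\alpha-\kappa)}\,d_n,\ \Big(\sqrt{(1-\alpha)(1-\kappa)w_i^{(n)}}\,(d_{i,n}-d_n)\Big)_{i=1}^N\Big).$$
In this section and the next, constants depend only on $\theta,\alpha,\beta,\kappa,N$ and the weights.

**Lemma 3.1.** *Under the assumptions of Section 1, with parallel or cyclic weights, the following hold.*

*(i) If iterations $m$ and $n$ use the same weights, then*
$$\|x_{m+1}-x_{n+1}\|^2+\|e_m-e_n\|^2\le\|x_m-x_n\|^2+\theta^2(\|e_m\|^2+\|e_n\|^2)-2\beta\langle q_m,q_n\rangle.\tag{3.1}$$

*(ii) $(1-\theta^2)\sum_{n}\|e_n\|^2\le\operatorname{dist}(x_0,\mathcal F)^2$.*

*(iii) There is a constant $K$ such that $\|x_n-y_n\|$ and $\|x_n-x_{n+1}\|$ are at most $K\|e_n\|$. The same bound holds for $\|x_n-S_ix_n\|$ whenever $w_i^{(n)}>0$.*

*Proof.* (i) Let $\Delta$ denote the difference between the values at iterations $m$ and $n$, and let $w_i$ be the common weights. Since $z_n=t_n-(1-\alpha)d_n$, Lemma 2.1 (iii) gives
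$$\begin{aligned}\|\Delta z\|^2&\le\|\Delta t\|^2-(1-\alpha)(1-\kappa)\sum_iw_i\|\Delta d_i\|^2+(1-\alpha)^2\|\Delta d\|^2\\&=\|\Delta t\|^2-(1-\alpha)(\alpha-\kappa)\|\Delta d\|^2-(1-\alpha)(1-\kappa)\sum_iw_i\|\Delta(d_i-d)\|^2 .\end{aligned}$$
By Lemma 2.1 (ii),
$$\|x_{m+1}-x_{n+1}\|^2=(1-\beta)\|\Delta x\|^2+\beta\|\Delta z\|^2-\beta(1-\beta)\|\Delta(x-z)\|^2 .$$
Combining these relations with (2.1) and $\beta\|p_n\|^2\le\|e_n\|^2$ yields (3.1).

(ii) An iteration started at $x^*\in\mathcal F$ stays at $x^*$ and has $e=0$, $q=0$. Comparing it with iteration $n$ as in (i), we obtain
$$\|x_{n+1}-x^*\|^2+(1-\theta^2)\|e_n\|^2\le\|x_n-x^*\|^2 .$$
Now sum over $n$.

(iii) We have $\|x_n-t_n\|\le2\|p_n\|\le2\beta^{-1/2}\|e_n\|$ and
$$x_n-z_n=(x_n-t_n)+(1-\alpha)d_n .$$
By (1.2), either $\beta<1$ or $\alpha>\kappa$. So one of $\|x_n-z_n\|$ and $\|d_n\|$ is bounded by a multiple of $\|e_n\|$, and hence both are. This bounds $\|x_n-x_{n+1}\|=\beta\|x_n-z_n\|$. If $w_i^{(n)}>0$, it also bounds $\|d_{i,n}\|\le\|d_n\|+\|d_{i,n}-d_n\|$. Finally,
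$$\|x_n-S_ix_n\|\le\|d_{i,n}\|+\frac2{1-\kappa}\|x_n-t_n\|.\qquad∎$$

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz, and let $S_1,\dots,S_N:C\to C$ be $\kappa$-strict pseudo-contractions with $\mathcal F\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) with parallel weights and parameters satisfying (1.2). Then*
$$r_n\le M\operatorname{dist}(x_0,\mathcal F)(\log n)^{-\gamma},\quad\forall n\ge2.$$
*Moreover, $r_n=o((\log n)^{-\gamma})$ for each fixed problem and starting point.*

*Proof.* Sum (3.1) over all $m,n\in\Lambda$ and divide by $2|\Lambda|^2$. The last term contributes $-\beta\|\bar q\|^2\le0$, so (2.2) holds with $v_m=x_m$. Lemma 3.1 (iii) gives
$$\|x_{m+1}-x_m\|\le r_m\le K\|e_m\|.$$
The estimate now follows from Lemma 2.4 and Lemma 3.1 (ii). The last assertion holds because the tails of $\sum\|e_m\|^2$ tend to zero. ∎

Taking $N=1$ and $\alpha=\kappa=0$ gives the following case.

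**Corollary 3.1.** *Let $A$ be monotone and $k$-Lipschitz, let $S:C\to C$ be nonexpansive with $F(S)\cap\Omega\neq\emptyset$, and let $0<\lambda<1/k$. Then the iterates of (1.3) satisfy the conclusions of Theorem 3.1.*

## 4. Cyclic-extragradient Algorithm

For cyclic weights, (3.1) is available when $m\equiv n\pmod N$. We therefore work with whole cycles.

**Theorem 4.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz, and let $S_1,\dots,S_N:C\to C$ be $\kappa$-strict pseudo-contractions with $\mathcal F\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) with cyclic weights and parameters satisfying (1.2). Then both conclusions of Theorem 3.1 hold.*

*Proof.* Put $v_m=x_{mN}$ and $\mathbf e_m=(e_{mN},\dots,e_{mN+N-1})$.

**Step 1.** The sequences $\{v_m\}$ and $\{\mathbf e_m\}$ satisfy (2.2).

Fix $0\le i<N$. Sum (3.1) over the pairs $(mN+i,m'N+i)$ with $m,m'\in\Lambda$, divide by $2|\Lambda|^2$, and discard the nonpositive contribution of the last term. When the resulting $N$ inequalities are added, the intermediate variances of $x$ cancel. What remains is (2.2).

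**Step 2.** There is a constant $K'$ with $\|v_{m+1}-v_m\|\le K'\|\mathbf e_m\|$ and $r_n\le K'\|\mathbf e_{\lfloor n/N\rfloor}\|$.

By Lemma 3.1 (iii), the points $x_{mN},\dots,x_{mN+N}$ are within $KN\|\mathbf e_m\|$ of each other. For each $i$, one of them is moved by $S_i$ by at most $K\|\mathbf e_m\|$. The assertion follows since $I-S_i$ is $\frac2{1-\kappa}$-Lipschitz.

Lemma 2.4 and Lemma 3.1 (ii) now give both conclusions. ∎

**Remark 4.1.** Both proofs also show that $\sum_nr_n^2\le M\operatorname{dist}(x_0,\mathcal F)^2$. This gives the usual best-iterate estimate $\min_{m\le n}r_m=O(n^{-1/2})$.

## 5. Slow Convergence

In this section $S_1=\dots=S_N=S$ is nonexpansive. The examples are thus admissible for every $\kappa$, every $N$ and both kinds of weights. We fix $k,\lambda,\alpha,\beta$ as in (1.2).

It costs little to allow further corrections. Put
$$E_0x=x,\qquad E_{i+1}x=P_C(x-\lambda AE_ix).$$
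For a fixed integer $s\ge2$, consider
$$y_n=E_1x_n,\quad t_n=E_sx_n,\quad x_{n+1}=(1-\beta)x_n+\beta\big(\alpha t_n+(1-\alpha)St_n\big).\tag{5.1}$$
For $s=2$ this is (1.1). We shall bound from below the quantity
$$\underline r_n=\min\{\|x_n-y_n\|,\|x_n-x_{n+1}\|\}.$$

Set $\mu=1/(1-\alpha)$ and $\nu=\mu-1$. For two vectors in any Hilbert space, define
$$D(t,z)=\|t\|^2-\|z\|^2-\nu\|t-z\|^2 .$$
The equation $z=\alpha t+(1-\alpha)v$ is equivalent to $v=\mu z-\nu t$, and Lemma 2.1 (ii) gives
$$\|t\|^2-\|\mu z-\nu t\|^2=\mu D(t,z).\tag{5.2}$$

We use the scales
$$\delta_j=2^{-j},\qquad\sigma_j=2^{-2^j-4j}.$$
They satisfy
$$\sigma_{j-1}^2=256\,\delta_j^4\sigma_j,\qquad\sigma_j=o(\delta_j^3),\qquad\sigma_j^2=o(\delta_j\sigma_{j-1}^2).\tag{5.3}$$
All constants implicit in $O(\cdot)$ below are independent of $j$, of the time indices and of the number of blocks in the construction.

Let $X=L^2(0,\infty)$, and write $\|\cdot\|_{\mathbb R}$ for the norm of $L^2(\mathbb R)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
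$$\phi_j(u)=e^{(u-\delta_j)/2}\chi(u/\delta_j),$$
so that $\|\phi_j\|_{\mathbb R}\le1$.

**Lemma 5.1.** *Let $\zeta=\rho\,\phi_j(\cdot+u_1)-\rho'\phi_j(\cdot+u_2)$, where $\rho,\rho'\ge0$ and $u_1,u_2\in\mathbb R$. Then, uniformly in these numbers and in $\omega>0$,*
$$\|\zeta(\cdot+\omega)-\zeta\|_{\mathbb R}\le O(\delta_j^{-2})\,\omega\,\|\zeta\|_{\mathbb R}.$$

*Proof.* With $h=|u_1-u_2|$,
$$\|\zeta\|_{\mathbb R}^2=(\rho-\rho')^2\|\phi_j\|_{\mathbb R}^2+\rho\rho'\|\phi_j-\phi_j(\cdot-h)\|_{\mathbb R}^2 .$$
The same identity holds for the derivatives $\zeta'$ and $\phi_j'$. Integration over $(-\infty,0)$ gives
$$\|\phi_j\|_{\mathbb R}\ge e^{-1/2},\qquad\|\phi_j-\phi_j(\cdot-h)\|_{\mathbb R}\ge e^{-1/2}(1-e^{-h/2})\ge\tfrac15\min\{1,h\}.$$
Both $\|\phi_j'\|_{\mathbb R}$ and $\|\phi_j''\|_{\mathbb R}$ are $O(\delta_j^{-2})$, so
$$\|\phi_j'-\phi_j'(\cdot-h)\|_{\mathbb R}\le O(\delta_j^{-2})\min\{1,h\}.$$
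Hence $\|\zeta'\|_{\mathbb R}\le O(\delta_j^{-2})\|\zeta\|_{\mathbb R}$, which implies the assertion. ∎

The building blocks are variational inequalities for which $E_s$ enlarges a vector $\xi\in X$ at the expense of a scalar $\rho$. For $a\in\mathbb R^d$, write $a\xi\in X^d$ for the tuple obtained by multiplying $\xi$ by each coordinate of $a$.

**Definition 5.1.** Let $Q>1$. A *family of amplifiers with ratio $Q$* consists, for every large $j$, of a closed convex set $C_j\subset H_j=X^d\oplus\mathbb R^2$, a monotone $k$-Lipschitz mapping $A_j:C_j\to H_j$, and vectors $a_j,a_j'\in\mathbb R^d$, $b_j,b_j'\in\mathbb R^2$ with the following properties.

(a) The origin solves $\mathrm{VI}(A_j,C_j)$, and $\lambda\|A_j0\|\le1$.

(b) $|a_j|=1$, $|a_j'-a_j|=O(\sigma_j)$, and $D(a_j',a_j)\ge(1+\delta_j)\sigma_j^2$.

(c) $|b_j|=O(\delta_j)$, $|b_j'-b_j|=O(\sigma_j)$, and $D(b_j',b_j)\ge-(Q^2+O(\delta_j))\sigma_j^2$.

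(d) If $0<\rho\le1$ and $\|\xi\|\le\rho$, then $x=(a_j\xi,\rho b_j)\in C_j$ and $E_sx=(a_j'\xi,\rho b_j')$.

(e) If, in (d), $\|\hat\xi-\xi\|\le\sigma_j\rho$ and $|\hat\rho-\rho|\le\sigma_j\rho$, then $\mu(a_j\hat\xi,\hat\rho b_j)-\nu E_sx\in C_j$.

By an *instance* we mean a closed convex set $C\subset\ell^2$, a monotone $k$-Lipschitz mapping $A:C\to\ell^2$, a nonexpansive mapping $S:C\to C$ with $0\in F(S)\cap\Omega$, and a point $x_0\in C$ with $\|x_0\|\le1$. We identify separable infinite-dimensional Hilbert spaces with $\ell^2$.

*Dilation* by $L>0$ replaces $(C,A,S,x_0)$ by $(LC,LA(\cdot/L),LS(\cdot/L),Lx_0)$. It multiplies all iterates by $L$ and preserves the monotonicity and Lipschitz constants.

**Proposition 5.1.** *Suppose that a family of amplifiers with ratio $Q$ exists, and put $\Gamma=\log_2Q$. Then the following hold for (5.1).*

*(i) There is $c>0$ such that, for every $n\ge2$, some instance satisfies $\underline r_n\ge c(\log n)^{-\Gamma}$.*

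*(ii) For every positive sequence $\varepsilon_n\to0$, some single instance satisfies*
$$\limsup_{n\to\infty}\frac{(\log n)^\Gamma\,\underline r_n}{\varepsilon_n}=\infty .$$

*If every $C_j$ is the whole space and every $A_j$ is $1/k$-inverse-strongly monotone, then the instances have these properties too.*

*Proof.* We prescribe an orbit indexed by $m\le0$ and then show that a nonexpansive mapping produces it.

**Step 1. The orbit.** Put $c_j=1+(e^{\beta\sigma_j^2/2}-1)/\beta=1+O(\sigma_j^2)$. By (c), there is $M_1\ge0$ such that for all large $j$,
$$D(b_j',c_jb_j)=D(b_j',b_j)+O(\delta_j^2\sigma_j^2+\sigma_j^3)\ge-(Q^2+M_1\delta_j)\sigma_j^2.\tag{5.4}$$
Let $j_0$ be a large integer; its choice will not depend on $n$. Define
$$L_{j_0}=1,\qquad L_{j+1}^2=\frac{e^{\delta_{j+1}}}{1-\delta_{j+1}}(Q^2+M_1\delta_j)L_j^2.\tag{5.5}$$
Since $\sum\delta_j<\infty$, we have $L_j=O(Q^j)$.

Given $n\ge2$, let $J$ be the least integer with $J>j_0$ and $2^{2^J}\ge n+1$. For $j_0\le j<J$, block $j$ is the $j$th amplifier dilated by $L_j$, so that (d) and (e) hold for $0<\rho\le L_j$. Block $J$ is the whole space $X$ with the zero mapping. For that block we set $a_J=a_J'=1$ and omit the $\mathbb R^2$ component. Let $C$ and $A$ be the direct products of these blocks. Then $E_s$ acts blockwise, and $0\in\Omega$.

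Put $g_j=\beta\sigma_j^2$ for $j<J$, $g_J=-\beta\sigma_J^2$, and $\omega_j=g_{j-1}-g_j$. Thus $0<\omega_j\le2\sigma_{j-1}^2$. For $j_0\le j\le J$ and integers $m\le0$, define
$$\rho_j(m)=L_je^{g_jm/2},\qquad\xi_j(m)=\rho_j(m)\,\phi_j(\cdot+\omega_jm).$$
We regard $\xi_j(m)$ both as a function on $\mathbb R$ and, by restriction, as an element of $X$. Note that $\|\xi_j(m)\|\le\|\xi_j(m)\|_{\mathbb R}\le\rho_j(m)$. Set
$$x(m)=\big(a_j\xi_j(m),\rho_j(m)b_j\big)_j,\qquad t(m)=\big(a_j'\xi_j(m),\rho_j(m)b_j'\big)_j .$$
By (d), $x(m)\in C$ and $E_sx(m)=t(m)$. For $m\le-1$, put
$$z(m)=x(m)+\frac{x(m+1)-x(m)}\beta,\qquad v(m)=\mu z(m)-\nu t(m).$$
We need $St(m)=v(m)$ and $S0=0$. To include the origin, introduce an extra index $*$, with $*+1=*$, at which all quantities depending on $m$ are zero.

**Step 2. An estimate in one block.** Let $m,m'\in\{-1,-2,\dots\}\cup\{*\}$, and let $\Delta$ denote the difference of the values at $m$ and $m'$. Fix $j$ and write
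$$\zeta=\Delta\xi_j,\qquad\zeta^+=\xi_j(m+1)-\xi_j(m'+1),\qquad\hat\zeta=\zeta+\frac{\zeta^+-\zeta}\beta .$$
Put $\ell_j(m)=e^{-\delta_j/2}L_je^{g_{j-1}m/2}$ and $\ell=\Delta\ell_j$. We show that, if $j_0$ is large enough,
$$D(a_j'\zeta,a_j\hat\zeta)\ge(1-\delta_j)\sigma_{j-1}^2\ell^2.\tag{5.6}$$

By construction, $\zeta^+=e^{g_j/2}\zeta(\cdot+\omega_j)$, and $\zeta(u)=\ell e^{u/2}$ for $u\le\omega_j$. Therefore $\|\zeta\|_{\mathbb R}^2=\|\zeta\|^2+\ell^2$, and
$$\|\zeta^+\|^2=e^{g_j}\|\zeta\|^2-(e^{g_{j-1}}-e^{g_j})\ell^2.\tag{5.7}$$
Lemma 5.1 and (5.3) give
$$\|\zeta^+-\zeta\|\le O(\sigma_j^2+\delta_j^{-2}\omega_j)\|\zeta\|_{\mathbb R}=O(\delta_j^2\sigma_j)\|\zeta\|_{\mathbb R}.\tag{5.8}$$
By Lemma 2.1 (ii),
$$\|\hat\zeta\|^2-\|\zeta\|^2=\beta^{-1}(\|\zeta^+\|^2-\|\zeta\|^2)+(\beta^{-2}-\beta^{-1})\|\zeta^+-\zeta\|^2 .$$
By (b) and (5.8),
$$\|a_j'\zeta-a_j\hat\zeta\|^2=|a_j'-a_j|^2\|\zeta\|^2+O(\delta_j^2\sigma_j^2)\|\zeta\|_{\mathbb R}^2 .$$
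Substituting these relations into the definition of $D$, and using (5.7) and (5.8), we find
$$D(a_j'\zeta,a_j\hat\zeta)\ge\Big(D(a_j',a_j)-\frac{g_j}\beta-O(\delta_j^2\sigma_j^2)\Big)\|\zeta\|^2+\big(\sigma_{j-1}^2-O(\sigma_j^2)\big)\ell^2 .$$
In every block, including $j=J$, we have $D(a_j',a_j)-g_j/\beta\ge\delta_j\sigma_j^2$. So the first coefficient is nonnegative for large $j$, and (5.3) yields (5.6).

**Step 3. The mapping $S$.** For $j_0\le j<J$, the $\mathbb R^2$ components of $\Delta t$ and $\Delta z$ are $(\Delta\rho_j)b_j'$ and $(\Delta\rho_j)c_jb_j$. Hence (5.4) and (5.6) give
$$D(\Delta t,\Delta z)\ge\sum_{j=j_0}^{J-1}\sigma_j^2\Big[(1-\delta_{j+1})(\Delta\ell_{j+1})^2-(Q^2+M_1\delta_j)(\Delta\rho_j)^2\Big].$$
Since $\ell_{j+1}(m)=e^{-\delta_{j+1}/2}(L_{j+1}/L_j)\rho_j(m)$, every bracket vanishes by (5.5). It follows from (5.2) that $\|\Delta v\|\le\|\Delta t\|$. The assignment $t(m)\mapsto v(m)$, $0\mapsto0$ is therefore well defined and nonexpansive.

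Its values lie in $C$. Indeed, (5.8) with $m'=*$ shows that, for large $j_0$,
$$\beta^{-1}\|\xi_j(m+1)-\xi_j(m)\|\le\sigma_j\rho_j(m).$$
Also $|c_j-1|\le\sigma_j$, so (e) applies in each block $j<J$.

Extend the assignment by Lemma 2.2, compose with $P_C$, and restrict to $C$. This gives a nonexpansive $S:C\to C$ with $S0=0$ and $St(m)=v(m)$. One iteration of (5.1) now takes $x(m)$ to $x(m+1)$ for every $m\le-1$.

**Step 4. Proof of (i).** Start at $x_0=x(-n-1)$. Then $x_n=x(-1)$ and $x_{n+1}=x(0)$. The components of these two points in block $j_0$ do not depend on $n$. They are distinct, because $\ell_{j_0}(-1)\ne\ell_{j_0}(0)$.

The first of these components is not fixed by $E_s$, since $a_{j_0}'\ne a_{j_0}$ and $\xi_{j_0}(-1)\neq0$. It is therefore not fixed by $E_1$ either. Thus $\underline r_n\ge c_*$ for some $c_*>0$ independent of $n$.

We have $\rho_j(-n-1)\le L_j$ for $j<J$. Since $(n+1)\sigma_J^2\le1$, we also have $\rho_J(-n-1)\le e^{1/2}L_J$. Consequently,
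$$\|x_0\|+\lambda\|A0\|=O(Q^J)=O((\log n)^\Gamma).$$
A dilation now gives an instance with $\lambda\|A0\|\le1$ and $\underline r_n\ge c(\log n)^{-\Gamma}$.

**Step 5. Proof of (ii).** Choose $2\le n_1<n_2<\cdots$ with $\varepsilon_{n_i}\le4^{-i}$. Dilate the instance for $n_i$ by $2^{-i}$, and form the Hilbert direct sum of these instances. The bound $\lambda\|A0\|\le1$ from Step 4 and the Lipschitz condition ensure that the product mapping takes values in the direct sum.

The result is an instance on which (5.1) acts componentwise. Hence
$$\underline r_{n_i}\ge c\,2^{-i}(\log n_i)^{-\Gamma},$$
which proves (ii). The final assertion of the proposition holds because dilations and products preserve the properties in question. ∎

It remains to construct amplifiers. The first construction uses almost the full Lipschitz constant, which is why it gives the sharp exponent when $\alpha=0$.

**Theorem 5.1.** *Assume (1.2), and consider (1.1) with parallel or cyclic weights and $S_1=\dots=S_N=S$. There is $c>0$ such that, for every $n\ge2$, some instance satisfies*
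$$\min\{\|x_n-y_n\|,\|x_n-x_{n+1}\|\}\ge c(\log n)^{-\gamma_\alpha}.$$
*Moreover, conclusion (ii) of Proposition 5.1 holds with $\Gamma=\gamma_\alpha$.*

*Proof.* We construct amplifiers for $s=2$ with ratio $Q=\mu/\theta$. Let $j$ be large, and drop it from the notation. Put $\theta'=\theta-7\delta>0$, and define $\tau>0$ by
$$\mu\tau^2=(1+2\delta)\sigma^2 .$$

**Step 1. The variational inequality.** Write points of $X^2\oplus\mathbb R^2$ as $(\xi,Z,R,U)$. Let $C$ be the closed convex cone defined by
$$\|Z+\delta^2\xi\|\le(\theta'+\delta)\delta R,\qquad0\le U\le\delta^2R .$$
For $R>0$, put
$$f=\frac{Z+\delta^2\xi}{\delta R},\qquad G=\frac{\|Z+\delta^2\xi\|^2}{2\delta R}.$$
Direct differentiation gives
$$\nabla G=\big(\delta^2f,\ f,\ -\tfrac\delta2\|f\|^2,\ 0\big),\qquad\langle\nabla^2G\,h,h\rangle=\frac{\|h_Z+\delta^2h_\xi-\delta h_Rf\|^2}{\delta R}.$$
With $\mathbf u=(0,0,0,1)$, define
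$$B(\xi,Z,R,U)=\tau(Z,-\xi,0,0)+U\nabla G+(1-G)\mathbf u .$$

On the convex set $C\cap\{R>0\}$ we have $\|f\|\le\theta'+\delta<1$. There the derivative of $B$ is the sum of three operators:

- the skew operator $h\mapsto\tau(h_Z,-h_\xi,0,0)$, of norm $\tau\le\delta$;
- the positive semidefinite operator $U\nabla^2G$, of norm at most $3U/(\delta R)\le3\delta$;
- the skew operator $h\mapsto\langle\mathbf u,h\rangle\nabla G-\langle\nabla G,h\rangle\mathbf u$, of norm $\|\nabla G\|\le\theta'+3\delta$.

Integration along segments shows that $B$ is monotone and $\theta$-Lipschitz on $C\cap\{R>0\}$. This set is dense in $C$, so $B$ extends to $C$ with both properties, and $B0=\mathbf u$. Put $A=B/\lambda$. Since $U\ge0$ on $C$, condition (a) holds.

**Step 2. The extragradient step.** Set
$$a=(1,0),\qquad a'=\big(1+\nu\tau^2,\ \tau(1-\mu\tau\delta^2)\big),\qquad b=\frac{(\delta,\mu\tau)}{\theta'},\qquad b'=\frac{(\delta,0)}{\theta'}.$$
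Let $\|\xi\|\le\rho$ and $0<\rho\le1$. Then $x=(a\xi,\rho b)=(\xi,0,R,U)$, where $R=\delta\rho/\theta'$ and $U=\mu\tau\rho/\theta'$.

At $(\xi,0,R,0)$, both upper bounds in the definition of $C$ have slack at least $\delta^3\rho$. Since $\sigma=o(\delta^3)$, we obtain the following fact for large $j$.

($\dagger$) *A point within distance $O(\sigma\rho)$ of $(\xi,0,R,0)$ lies in $C$ if its last coordinate is nonnegative.*

In particular, $x\in C$. At $x$ we have $Uf=\mu\tau\xi$, so
$$x-Bx=\big((1-\mu\tau\delta^2)\xi,\ -\nu\tau\xi,\ R',\ U-1+G(x)\big),\qquad R'=R+O(\sigma\rho).$$
The last coordinate is negative, because $U=O(\sigma)$ and $G(x)\le\delta R/2$. Replacing it by $0$ gives the projection onto the half-space $\{U\ge0\}\supset C$. By ($\dagger$), this projection lies in $C$. Hence
$$y=E_1x=\big((1-\mu\tau\delta^2)\xi,\ -\nu\tau\xi,\ R',\ 0\big).$$
At $y$ the term $U\nabla G$ vanishes, and therefore
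$$x-By=\big((1+\nu\tau^2)\xi,\ \tau(1-\mu\tau\delta^2)\xi,\ R,\ U-1+G(y)\big).$$
The same argument gives $E_2x=(a'\xi,\rho b')$. This proves (d).

The point in (e) is within $O(\sigma\rho)$ of $(\xi,0,R,0)$, and its last coordinate is $\mu^2\tau\hat\rho/\theta'\ge0$. So (e) also follows from ($\dagger$).

**Step 3. The ratio.** The size conditions in (b) and (c) are immediate. Since $1+\nu=\mu$, for large $j$ we have
$$D(a',a)=(2\nu+1-\nu)\tau^2+O(\tau^3)=(1+2\delta)\sigma^2+O(\sigma^3)\ge(1+\delta)\sigma^2,$$
and
$$D(b',b)=-\mu\Big(\frac{\mu\tau}{\theta'}\Big)^2=-\Big(\frac{\mu^2}{\theta^2}+O(\delta)\Big)\sigma^2 .$$
Proposition 5.1 thus applies with $\log_2Q=\log_2(\mu/\theta)=\gamma_\alpha$. ∎

Theorems 3.1, 4.1 and 5.1 together prove Theorem 1.3. For $\alpha=0$ they give the following description.

**Corollary 5.1.** *For the method (1.3) with constant $\lambda\in(0,1/k)$ and $\beta\in(0,1)$, the worst-case residual $\mathcal R_n$ has exact order $(\log n)^{-\gamma}$. On each fixed problem with $F(S)\cap\Omega\ne\emptyset$ one has $(\log n)^\gamma r_n\to0$, but there is no positive sequence $\varepsilon_n\to0$ such that $(\log n)^\gamma r_n=O(\varepsilon_n)$ on all such problems.*

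The preceding example uses the constraint set. The next theorem shows that removing the constraint, strengthening the monotonicity and adding corrections do not restore a polynomial rate.

**Theorem 5.2.** *Assume (1.2) and fix $s\ge2$. There is a finite $\Gamma>0$ such that both conclusions of Proposition 5.1 hold for (5.1), with instances in which $C=\ell^2$ and $A$ is $1/k$-inverse-strongly monotone.*

*Proof.* Identify $X^3\oplus\mathbb R^2$ with $X\oplus X_{\mathbb C}\oplus\mathbb C$, where $X_{\mathbb C}$ is the complexification of $X$, regarded as a real Hilbert space.

**Step 1. Choice of multipliers.** For $m\in\mathbb C$, put $\psi(m)=\operatorname{Re}m-|m|^2/\theta$. The set $\{\psi>0\}$ is an open disc contained in the unit disc. Choose a nonreal $m$ in it such that the numbers
$$h_0=1,\qquad h_{i+1}=1-mh_i$$
with indices less than $s$ are pairwise linearly independent over $\mathbb R$. This is possible because $h_i=(1-(-m)^{i+1})/(1+m)\neq0$, and for $i\ne l$ the quotient $h_i/h_l$ is a nonconstant holomorphic function of $m$. Such a function is real only on a nowhere dense set.

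Since $1-m$ is not real, there is $w\in\mathbb C$ with $\operatorname{Re}w>0$ and $\operatorname{Re}(w(1-m))<0$. For $\varepsilon>0$, put
$$m_i=0\quad(0\le i<s-2),\qquad m_{s-2}=m,\qquad m_{s-1}=\varepsilon w .$$
Define $f_0=1$ and $f_{i+1}=1-m_if_i$. Then $f_s=1-\varepsilon w(1-m)$. Fix $\varepsilon$ so small that $\psi(\varepsilon w)>0$ and
$$D_0:=D(f_s,1)=-2\varepsilon\operatorname{Re}(w(1-m))+O(\varepsilon^2)>0 .$$

**Step 2. The mapping $A$.** For $\eta>0$ and $0\le i<s$, let
$$Y_i=\{(f_iZ,h_iU):Z\in X,\ U\ge0,\ \|Z\|\le\eta U\}\subset X_{\mathbb C}\oplus\mathbb C .$$
On $Y_i$, let $B$ multiply the first component by $m_i$ and the second by $m$. We claim that, for small $\eta$,
$$\langle Bv-Bv',v-v'\rangle-\theta^{-1}\|Bv-Bv'\|^2\ge0,\quad\forall v,v'\in\bigcup_iY_i.\tag{5.9}$$

For two points of the same $Y_i$, this follows from $\psi(m_i)\ge0$ and $\psi(m)>0$. Let $v=(f_iZ,h_iU)$ and $v'=(f_lZ',h_lU')$ with $i\ne l$. By linear independence, the second component contributes
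$$\psi(m)|h_iU-h_lU'|^2\ge c'(U^2+U'^2)$$
for some $c'>0$. The first component contributes at least $-M'\eta^2(U^2+U'^2)$. Both $c'$ and $M'$ are independent of $\eta$, so (5.9) holds for small $\eta$.

Inequality (5.9) shows that $B$ is well defined and that $I-2B/\theta$ is nonexpansive. By Lemma 2.2, $B$ extends to $X_{\mathbb C}\oplus\mathbb C$ with (5.9) preserved. Put $A(\xi,v)=(0,Bv/\lambda)$. This mapping is $1/k$-inverse-strongly monotone, and $A0=0$. Induction on $i\le s$ gives
$$E_i(\xi,Z,U)=(\xi,f_iZ,h_iU)\quad\text{whenever }Z\in X,\ U\ge0,\ \|Z\|\le\eta U .$$

**Step 3. The amplifiers.** For large $j$, use this $A$ on the whole space. Put $\tau_j=\sigma_j\sqrt{2/D_0}$ and
$$a_j=\Big(\sqrt{1-\tau_j^2},\,\tau_j\Big),\quad a_j'=\Big(\sqrt{1-\tau_j^2},\,f_s\tau_j\Big),\quad b_j=\tau_j/\eta,\quad b_j'=h_s\tau_j/\eta .$$
Here $a_j,a_j'\in\mathbb R\times\mathbb C$ and $b_j,b_j'\in\mathbb C$.

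Conditions (a) and (d) follow from Step 2, and (e) is automatic. Condition (b) holds because $D(a_j',a_j)=2\sigma_j^2$. Since $b_j$ and $b_j'$ are $O(\sigma_j)$, condition (c) holds for some $Q>1$. Proposition 5.1 completes the proof. ∎

This applies to the algorithms for common zeros of maximal monotone mappings in [5, Corollaries 3.2 and 4.2].

**Corollary 5.2.** *Let $\beta=1$, $0<\alpha<1$ and $0<\lambda<1/k$, with parallel or cyclic weights. Restrict the supremum defining $\mathcal R_n$ to problems in which $C=H$ and every $S_i$ is the resolvent of a maximal monotone mapping. For $n\ge2$, this supremum lies between $c(\log n)^{-\Gamma}$ and $M(\log n)^{-\gamma}$ for some positive constants $c,M,\Gamma$.*

*Proof.* Resolvents are nonexpansive, so the upper bound follows from Theorems 3.1 and 4.1. For the lower bound, apply Theorem 5.2 with $s=2$ and with $(1+\alpha)/2$ in place of $\alpha$. The mapping $(I+S)/2$ is firmly nonexpansive on $H$, and hence is a resolvent by Minty's theorem [12]. It generates the same iterates with parameter $\alpha$, because
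$$\alpha I+(1-\alpha)\frac{I+S}2=\frac{1+\alpha}2I+\frac{1-\alpha}2S.\qquad∎$$

**Remark 5.1.** When $C=H$, Tseng's forward-backward-forward step [18] and the subgradient extragradient step [6] both coincide with $E_2$. Theorem 5.2 therefore also applies when either of them, with constant step $\lambda$, replaces Korpelevich's step in (1.1).

**Remark 5.2.** The condition $s\ge2$ in Theorem 5.2 is necessary. If $s=1$ and $A$ is $1/k$-inverse-strongly monotone, as in [17], then (5.1) is Mann's iteration for a single nonexpansive mapping. It therefore satisfies $\|x_n-x_{n+1}\|=O(n^{-1/2})$. On this class of problems, the loss of a polynomial rate is caused by the extragradient correction itself.
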